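# Anchored Committees: Efficient Learning of Massart Halfspaces Whenever the Disagreement Coefficient Is Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The general theory of active learning bounds the label complexity in terms of the unlabeled distribution, but under noise its algorithms must minimize the 0-1 loss. Efficient algorithms that learn halfspaces to optimal error under bounded (Massart) noise have instead required special geometry, such as uniformity or log-concavity. We show that the statistical condition used by the general theory is itself enough for computational efficiency. Suppose that every halfspace has disagreement coefficient at most $\theta$, and that each label is flipped with probability at most $\eta<\frac12$. Our algorithm finds a halfspace of excess error $\epsilon$ in time polynomial in $d$, $\theta$, $\frac1\epsilon$, $\frac1{1-2\eta}$ and the precision $\ln\frac1\gamma$ of the data. It queries $\tilde O\big(\frac{\varphi d}{(1-2\eta)^2}\ln\frac1\gamma\big)$ labels, where $\varphi\le\theta$ is the coefficient of Zhang and Chaudhuri. Polynomial time under this condition is new even for passive learning, and it extends to Tsybakov noise. As a consequence, for data of polynomial precision, halfspaces can be learned reliably in polynomial time under bounded noise exactly when they can be learned reliably from polynomially many noiseless examples with unlimited computation.

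## 1 Introduction

This paper is about learning a homogeneous halfspace from a stream of unlabeled examples and a noisy labeling oracle. We want nearly optimal error, polynomial running time and few label queries, on as many unlabeled distributions as possible.

When running time is ignored, there is a general theory. Label complexity is bounded through the disagreement coefficient [BBL09, Han07, Han14], its refinement by Zhang and Chaudhuri [ZC14], or the splitting index [Das05]. These quantities are defined for every distribution. With noisy labels, the algorithms attaining the bounds rely on empirical risk minimization.

When running time counts, the known results cover particular families of distributions. Yan and Zhang [YZ17] gave an efficient and nearly label-optimal Perceptron for bounded noise under the uniform distribution on the sphere. Later work reached distributions whose two-dimensional marginals have light tails and densities bounded above and, near the origin, below [DKTZ20, ZSA20, ZL21]. Some restriction is needed, because distribution-free learning to optimal error is hard [CKMY20, DK22, DKMR22].

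Monteleoni [Mon06] asked for efficient active learning under general distributions. For noisy halfspaces, the question becomes the following. *On the distributions where the general theory guarantees label savings for every target, can those savings be obtained in polynomial time?* It was not known whether such distributions admit any polynomial-time learner under bounded noise, even one that sees all the labels. We show that they do, and that the label bounds of the general theory are attained as well.

### 1.1 Our Results

We give an algorithm, Active-Committee, that needs no geometric structure. Let $\theta$ and $\varphi\le\theta$ be the disagreement coefficient and the coefficient of [ZC14], each maximized over all halfspaces. Let $\gamma$ be a lower bound on the margins of the examples drawn. Under mild anti-concentration $\ln\frac1\gamma$ is logarithmic in the other parameters, and for data with $b$-bit coordinates it is $\mathrm{poly}(d,b)$.

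**Theorem 2 (Informal).** *Under $\eta$-bounded noise with respect to $u$, with probability at least $1-\delta$, Active-Committee*

1. *outputs a halfspace that disagrees with $u$ with probability at most $\epsilon$;*
2. *queries $\tilde O\big(\frac{\varphi d}{(1-2\eta)^2}\ln\frac1\gamma\big)$ labels;*
3. *draws $\tilde O\big(\frac{\theta\varphi d}{(1-2\eta)^2\epsilon}\ln\frac1\gamma\big)$ unlabeled examples;*
4. *runs in time $\mathrm{poly}\big(d,\theta,\frac1\epsilon,\frac1{1-2\eta},\ln\frac1{\gamma\delta}\big)$.*

For uniform and isotropic log-concave distributions $\varphi=O(1)$, so the theorem recovers the label bounds of [YZ17, ZL21] for these distributions up to logarithmic factors. By the lower bound of [YZ17], the factor $d/(1-2\eta)^2$ cannot be improved.

The formal theorem uses a splitting parameter $\rho$ in place of $1/\varphi$, and $1/(8\rho)$ is a lower bound for every learner (Theorem 1). Our label complexity is therefore within a factor $\tilde O\big(\frac d{(1-2\eta)^2}\ln\frac1\gamma\big)$ of that of any learner that knows the distribution, receives noiseless labels, has unlimited time, and reaches error $\epsilon/(64\theta)$ from a pool of a given size (Corollary 2).

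The algorithm also has a passive version, which yields a characterization. Call a learner *reliable* if, with high probability, its output abstains on at most an $\epsilon$ fraction of the distribution and is correct everywhere else [RS88].

**Theorem 3 (Informal).** *For data of polynomial precision, halfspaces are reliably learnable in polynomial time under bounded noise if and only if they are reliably learnable from polynomially many noiseless examples.*

The results have three limitations. Our coefficients are maximized over all halfspaces, whereas inefficient algorithms need them only at the target. Our label bound contains the factor $\ln\frac1\gamma$. Our running time is a large polynomial, far above that of [YZ17] on the uniform distribution.

**Table 1.** Active learning of halfspaces under $\eta$-bounded noise, with $\beta=1-2\eta$. A subscript $u$ means that the coefficient is taken at the target.

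| Algorithm | Distribution | Labels | Time |
|---|---|---|---|
| Disagreement-based [Han14] | any | $\tilde O(\theta_u d/\beta^2)$ | minimizes 0-1 loss |
| [ZC14] | any | $\tilde O(\varphi_u d)$ for constant $\eta$ | minimizes 0-1 loss |
| [YZ17] | uniform | $\tilde O(d/\beta^2)$ | $\tilde O(d^2/(\beta^3\epsilon))$ |
| [ZL21] | well-behaved | $\tilde O(d/\beta^2)$ | $\mathrm{poly}(d,1/\beta,1/\epsilon)$ |
| This work | any | $\tilde O(\varphi d\ln(1/\gamma)/\beta^2)$ | $\mathrm{poly}(d,\theta,1/\beta,1/\epsilon,\ln(1/\gamma))$ |

## 2 Related Work

**Active Learning.** Disagreement-based algorithms test an example by forcing each of its two labels and comparing the best resulting hypotheses [CAL94, DHM07]. Our anchors come from this idea, but we never compute those hypotheses. Our query rule is that of query by committee [FSST97], applied to a different committee. The parameter $\rho$ is a variant of Dasgupta's splitting index, and Theorem 1 follows his lower bound argument [Das05]. Tosh and Dasgupta [TD17] made splitting algorithmic for noiseless labels. Sharma [Sha26] gives information-theoretic label bounds for very general distributions when the pool is unlimited. The links among disagreement regions, teaching sets and noiseless reliable learning are due to [EW12, WHE15].

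**Computational Hardness of Learning Halfspaces.** With no assumption on the distribution, error $\eta+\epsilon$ is achievable under bounded noise [DGT19, CKMY20]. This can be far above the optimal error. Reaching the optimal error is hard for statistical query algorithms [CKMY20, DK22] and under lattice assumptions [DKMR22]. Even for Gaussian data, halfspaces with an arbitrary threshold have statistical query complexity $d^{\Omega(\log(1/\epsilon))}$ [DKKTZ22]. In that example our hypothesis fails at the constant classifier, since every typical point can be cut off by a halfspace of mass $e^{-\Omega(d)}$.

**Efficient Learning of Halfspaces.** Optimal error under bounded noise has been obtained for structured distributions in [ABHU15, ABHZ16, YZ17, DKTZ20, ZSA20, ZL21], and under Tsybakov noise in [DKKTZ21]. These analyses work with bands around the current hyperplane. Ours uses no bands.

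Several of our tools come from elsewhere. The leaky ReLU loss and its normalization by the margin are from [DGT19, CKMY20], and were used online in [DKTZ24]. Sampling-based cutting planes are from [BV04], and log-concave density updates against corrupted feedback are from [PPS22]. Our step sizes are chosen in the manner of Blackwell approachability [Bla56]. The new ingredient is the competition among oppositely anchored learners, which replaces empirical risk minimization.

## 3 Definitions and Settings

Examples $(X,Y)$ are drawn independently from a distribution $D$ on $\mathbb S^{d-1}\times\{\pm1\}$ with arbitrary marginal $D_{\mathcal X}$. Normalizing examples to unit length does not change the label of any homogeneous halfspace. The learner sees $X$ and may ask the oracle $\mathcal O$ for $Y$. Each example has one label, so repeating a query gives no information. Time is measured in arithmetic operations.

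Let $h_w(x)=\mathrm{sign}(w\cdot x)$, with $\mathrm{sign}(0)=1$. Let
$$\mathcal H=\{w\in\mathbb R^d:\mathbb P[w\cdot X=0]=0\}.$$
By Fubini's theorem, $\mathcal H$ contains Lebesgue-almost every vector. The target is a unit vector $u\in\mathcal H$. We write $\mathrm{dist}(h,h')=\mathbb P[h(X)\ne h'(X)]$ and identify $w$ with $h_w$. Given $\epsilon,\delta\in(0,\frac12)$, the goal is to find $v$ with $\mathrm{dist}(v,u)\le\epsilon$, with probability at least $1-\delta$. Such a $v$ has excess error at most $\epsilon$.

**Definition 1 (Bounded Noise [MN06]).** Let $\eta(x)=\mathbb P[Y\ne h_u(x)\mid X=x]$. The noise is *$\eta$-bounded* if $\eta(x)\le\eta<\frac12$ for all $x$. We write $\beta=1-2\eta$.

**Definition 2 (Disagreement and Resolution).** Let $B(w,r)=\{v\in\mathcal H:\mathrm{dist}(v,w)\le r\}$ and
$$\mathrm{DIS}(V)=\{x:\ v\cdot x>0>v'\cdot x\text{ for some }v,v'\in V\}.$$
Define
$$\Delta(r)=\sup_{w\in\mathcal H}\mathbb P[X\in\mathrm{DIS}(B(w,r))],\qquad \theta(r)=\max\Big\{1,\ \sup_{R\ge r}\frac{\Delta(R)}R\Big\}.$$
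A number $r\in(0,\epsilon]$ is an *$\epsilon$-resolution* if $\Delta(2r)\le\epsilon/16$.

The resolution will govern the running time. The next two quantities govern the number of labels.

**Definition 3 (after [ZC14]).** Let $\varphi(r)$ be the infimum of all $\varphi\ge1$ with the following property. For every $w\in\mathcal H$ and $R\ge r$, there is a function $f:\mathbb S^{d-1}\to[0,1]$ such that
$$\mathbb Ef\le\varphi R,\qquad \mathbb E\big[(1-f)\mathbf 1\{h_v\ne h_w\}\big]\le R/8\quad\text{for all }v\in B(w,R).$$

Taking $f$ to be the indicator of $\mathrm{DIS}(B(w,R))$ gives $\varphi(r)\le\theta(r)$. Taking $f$ to be the abstention probability of a confidence-rated predictor bounds $\varphi(r)$ by the larger of $1$ and the coefficient of [ZC14], maximized over centers.

**Definition 4 (Splitting).** A *committee* $W$ is a finite multiset in $\mathcal H$. Its *minority fraction* at $x$ is
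$$q_W(x)=\min_{s=\pm1}\frac{|\{w\in W:h_w(x)=s\}|}{|W|}.$$
For $r<\frac12$, the committee is *$r$-spread* if no ball $B(w,r)$ with $w\in\mathcal H$ contains more than $\frac34$ of its members. For independent $X_1,\dots,X_M\sim D_{\mathcal X}$, let
$$\rho(r,M)=\inf_{W\ r\text{-spread}}\ \mathbb E\max_{i\le M}q_W(X_i).$$

**Lemma 1.** *We always have $\rho(r,M)\ge r/8$. If $M\ge4/r$, then*
$$\rho(r,M)\ge\frac1{96\,\varphi(r)\lceil\log_2(2/r)\rceil}.$$

All of these quantities are unchanged by invertible linear maps of the data. Centered log-concave distributions have $\theta(r)=O(\sqrt d\ln\frac1r)$ and $\varphi(r)=O(1)$ [BL13, ZC14]. The next lemma lists other sources of polynomial resolution. Its first two items are standard in substance [WHE15, Han14].

**Lemma 2.**

1. *Suppose that some algorithm, for every noiseless target in $\mathcal H$, determines with certainty all the labels of $m$ random examples, using at most $T$ queries in expectation. Then $\Delta(1/m)\le eT/m$.*
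2. *If $D_{\mathcal X}=\sum_i\mu_iD_i$, then $\Delta(r)\le\sum_i\mu_i\Delta_{D_i}(r/\mu_i)$.*
3. *Suppose that any two vectors of $\mathcal H$ at angle at least $\omega$ have distance greater than $2r$, and that every band $\{|w\cdot x|\le\omega\}$ with $\|w\|=1$ has probability at most $\epsilon/16$. Then $\Delta(2r)\le\epsilon/16$.*
4. *Halfspaces with arbitrary thresholds under a multivariate $t$ distribution with fixed $\nu\ge1$ degrees of freedom, written in homogeneous form, have an $\epsilon$-resolution $r=\Omega_\nu((\epsilon^2/\sqrt d)^\nu)$.*

By item 1, any polynomial saving in labeling a noiseless pool, $T\le\mathrm{poly}(d)\,m^{1-c}$ with constant $c>0$, already gives a polynomial resolution.

Throughout, $\tilde O$ hides factors polylogarithmic in $d$, $1/r$, $1/\beta$ and $1/\delta$.

## 4 Main Algorithm

Active-Committee (Algorithm 1) draws $n$ unlabeled examples, called *anchors*, and infers their noiseless labels without querying them. It works in epochs. Epoch $k$ reduces the number of unresolved anchors to at most $n2^{-k}$.

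The parameters are as follows. Here $C$ and $c$ are sufficiently large and sufficiently small absolute constants, and $C_0$ is the constant of Fact 1 in Appendix E.
$$n=\Big\lceil\frac C\epsilon\Big(d\ln\frac2r+\ln\frac1\delta\Big)\Big\rceil,\qquad k_0=\Big\lceil\log_2\frac2\epsilon\Big\rceil,\qquad L=d\ln\frac{16}{\beta\gamma},$$
$$\lambda=\frac{c\beta}{\ln^2(n/\delta)},\qquad \zeta=2C_0L\,(3+\ln 2n),\qquad Q=\frac{240\,k_0L}{\beta\lambda},$$
$$m(p)=\Big\lceil\frac2p\Big(Q+\ln\frac8\delta\Big)\Big\rceil,\qquad \bar m=m(r/8),\qquad n'=\Big\lceil\frac C{\beta^2}\ln\frac{nM\bar m}\delta\Big\rceil .$$
The algorithm draws at most $N=n+M\bar m$ examples.

---

**Algorithm 1: Active-Committee**

**Input:** oracle $\mathcal O$, target error $\epsilon$, confidence $\delta$, noise bound $\eta$, resolution $r$, margin $\gamma\in(0,1]$, batch size $M$.

1. Draw $n$ anchors from $D_{\mathcal X}$, and let $U$ be the list of all of them.
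2. For $k=1,\dots,k_0$, set $U\leftarrow$ Eliminate$(\mathcal O,U,n2^{-k})$.
3. Let $s_a$ be the label certified for anchor $a$. Use the ellipsoid method to find and return a point of
$$V=\{v:\ \|v\|<2,\ s_a\,v\cdot a>0\text{ for all certified }a\}.$$

If $\bar m$ labels have been queried, or the ellipsoid method reports that $V$ contains no ball of radius $\gamma/8$, stop and return an arbitrary vector.

---

Procedure Eliminate (Algorithm 2) gives each unresolved anchor $a$ two committee members, $(a,+1)$ and $(a,-1)$. Member $j=(a,s)$ is confined to the half-ball
$$K_j=\{v:\|v\|\le2,\ s\,v\cdot a>0\}.$$
It keeps a score $S_j$ and a concave function $G_j$. The function defines a log-concave distribution $\pi_j$ on $K_j$, with density proportional to $e^{G_j}$. We call the member *truthful* if $s=h_u(a)$.

---

**Algorithm 2: Eliminate**

**Input:** oracle $\mathcal O$, unresolved anchors $U$, target size $\tau$.

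Set $G_j\equiv0$ and $S_j=0$ for all $j\in U\times\{\pm1\}$. While $|U|>\tau$, perform the following round.

1. For each member $j$, draw $v_{j,1},\dots,v_{j,n'}$ independently from $\pi_j$, and let $w_j$ be their average. Let $W=(w_j)_j$.
2. Draw $M$ fresh examples, and let $x$ be one that maximizes $q_W$.
3. For each $j$, set
$$\hat\sigma_j=\frac1{n'}\sum_i|v_{j,i}\cdot x|,\qquad \sigma_j=\max\{\hat\sigma_j,\gamma/\zeta\},\qquad p_j=\frac{w_j\cdot x}{\sigma_j}\in[-1,1].$$
4. For $b=\pm1$, let $F_b=\sum_{j:\,h_{w_j}(x)=b}e^{S_j/L}|p_j|$. Give each $j$ with $h_{w_j}(x)=b$ the step size $\lambda_j=\lambda\min\{1,F_{-b}/F_b\}$, or $\lambda_j=\lambda$ if $F_b=0$.
5. Query the label $y$ of $x$. For each $j$, update
$$G_j(v)\leftarrow G_j(v)+\lambda_j\,\frac{y\,v\cdot x-\frac\beta4|v\cdot x|}{\sigma_j},\qquad S_j\leftarrow S_j+\lambda_j\Big(y\,p_j-\frac\beta8\Big).$$
6. For each anchor $a$ that has a member $(a,s)$ with score below $-2L$, certify $s_a=-s$, choosing arbitrarily if both members qualify. Remove $a$ from $U$ and discard both of its members.

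Return $U$.

---

The design rests on three observations.

1. *The anchors force disagreement.* The two members of an anchor disagree on it. If most members lay in one small ball, many anchors would lie in the disagreement region of that ball, which has small probability.
2. *Disagreement lowers the scores.* Member $j$ bets $\lambda_jp_j$ on the label and pays a fee of $\lambda_j\beta/8$. Step 4 makes the weighted bets cancel, so the committee as a whole loses its fees whatever the label is.
3. *A truthful member can afford the fees.* Its half-ball contains $u$, and under bounded noise the update has positive drift near $u$. This keeps its score above $-2L$.

It follows that the members who run out of score are untruthful, and each of them reveals the label of an anchor. We never need to analyze what an untruthful member learns.

## 5 Performance Guarantees

We first show that $1/\rho$ is a lower bound on the label complexity, and then give the upper bound. The proofs are in the appendices.

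### 5.1 A Lower Bound

**Theorem 1.** *Let $\mathcal A$ be an algorithm, possibly depending on $D_{\mathcal X}$, that sees $M$ unlabeled examples and queries at most $\Lambda$ of their noiseless labels. Suppose that for every target in $\mathcal H$, with probability at least $\frac78$, it outputs a classifier within distance $r/2$ of the target. Then $\Lambda\ge1/(8\rho(r,M))$.*

### 5.2 Bounded Noise

We allow a small set of examples to violate the noise bound, since this will also cover Tsybakov noise.

**Theorem 2 (Active-Committee under Bounded Noise).** *Suppose that*

- **(A1)** *$r$ is an $\epsilon$-resolution;*
- **(A2)** *$\mathbb P[|u\cdot X|<\gamma]\le\delta/(8N)$;*
- **(A3)** *the noise is $\eta$-bounded, or more generally $\eta(x)\le\frac12$ for all $x$ and $\mathbb P[\eta(X)>\eta]\le1/(\beta^2N)$.*

*Let $\rho=\rho(r,M)$. Then with probability at least $1-\delta$:*

1. *All certified labels are correct, $V$ contains the ball of radius $\gamma/2$ around $u$, and every $v\in V$, including the output, has $\mathrm{dist}(v,u)\le\epsilon$.*
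2. *The number of label queries is at most*
$$m(\rho)=O\Big(\frac d{\rho\,(1-2\eta)^2}\cdot\ln\frac1\epsilon\cdot\ln\frac2{(1-2\eta)\gamma}\cdot\ln^2\frac n\delta\Big).$$
3. *The number of unlabeled examples drawn is at most $n+M\,m(\rho)$.*
4. *The running time is $\mathrm{poly}\big(d,\frac1r,M,\frac1{1-2\eta},\ln\frac1{\gamma\delta}\big)$.*

Condition (A2) only fixes the precision, because $N$ depends on $\gamma$ through $\ln\frac1\gamma$. There are two standard cases.

- If $\mathbb P[|u\cdot X|<t]\le\mathrm{poly}(d)\,t^{\Omega(1)}$, then an inverse polynomial $\gamma$ suffices.
- If the examples are normalized integer vectors with $b$-bit entries, then Cramer's rule gives a vector that has the same signs as $u$ on the support and has margin $2^{-O(d(b+\log d))}$. We may take that vector as $u$.

The theorem follows from three lemmas, one for each observation of Section 4. In these lemmas the samples from $\pi_j$ are taken to be exact.

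**Lemma 3 (Spread).** *Under (A1), the anchors have the following property with probability at least $1-\delta/8$: almost surely, the committee of every round is $r$-spread.*

**Lemma 4 (Progress).** *For every sequence of examples and labels, all scores are at most $L\ln 2n$, and the sum of $q_W(x)$ over all rounds is at most $Q$.*

**Lemma 5 (Soundness).** *Under (A2) and (A3), with probability at least $1-\delta/2$, every example drawn satisfies $|u\cdot x|\ge\gamma$ and no truthful member ever has score below $-2L$.*

Combining Theorem 2 with Lemma 1 gives the statement in the introduction.

**Corollary 1.** *Let $r=\epsilon/(32\theta)$, where $\theta\ge\theta(r)$, and let $M=\lceil4/r\rceil$ and $\varphi=\varphi(r)$. Under (A2) and (A3), with probability at least $1-\delta$, Active-Committee reaches distance $\epsilon$ using $\tilde O(\varphi d\beta^{-2}\ln\frac2\gamma)$ labels, $\tilde O(\theta\varphi d\beta^{-2}\epsilon^{-1}\ln\frac2\gamma)$ unlabeled examples, and time $\mathrm{poly}(d,\theta,\frac1\epsilon,\frac1\beta,\ln\frac1{\gamma\delta})$.*

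Combining it with Theorem 1 gives a competitive guarantee.

**Corollary 2.** *Assume (A1)–(A3). If some algorithm as in Theorem 1 uses $\Lambda$ labels and $M$ unlabeled examples, then with probability at least $1-\delta$, Active-Committee with batch size $M$ reaches distance $\epsilon$ using $\tilde O(\Lambda d\beta^{-2}\ln\frac2\gamma)$ labels.*

The algorithm is not given $D_{\mathcal X}$, $\varphi$, $\rho$ or $\Lambda$.

## 6 Implications to Passive Learning

With $M=1$, each round queries the next example in the stream. The algorithm is then a passive learner.

**Corollary 3.** *Assume (A1) and (A2), and take $M=1$. With probability at least $1-\delta$, the algorithm reaches distance $\epsilon$ from the following numbers of labeled examples, in time polynomial in those numbers.*

1. *Under $\eta$-bounded noise, $\tilde O\big(\frac d{(1-2\eta)^2r}\ln\frac2\gamma\big)$ examples suffice.*
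2. *Suppose that $\eta(x)\le\frac12$ and $\mathbb P[\frac12-\eta(X)\le t]\le At^{\alpha/(1-\alpha)}$ for all $t>0$, with $A\ge1$ and fixed $\alpha\in(0,1)$ (Tsybakov noise). Then $\big(\frac{Ad}r\ln\frac2{\gamma\delta}\big)^{O(1/\alpha)}$ examples suffice.*

Our hypothesis is exactly the one needed for reliable learning. An *$(\epsilon,\delta)$-reliable learner* outputs a classifier that may abstain. For every target in $\mathcal H$, with probability at least $1-\delta$, this classifier must abstain with probability at most $\epsilon$ and must never contradict the target on the support of $D_{\mathcal X}$.

A family of marginals, one for each $d$, has *polynomial precision* if the following holds for some fixed polynomial. Every target agrees on the support with a unit vector $u$ that satisfies
$$\mathbb P\big[|u\cdot X|<e^{-\mathrm{poly}(d,\ln(1/p))}\big]\le p\qquad\text{for all }p\in(0,\tfrac12).$$
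This covers both cases listed after Theorem 2, with $b=\mathrm{poly}(d)$.

**Theorem 3.** *For a family of polynomial precision, the following are equivalent.*

1. *There are $\epsilon$-resolutions with $1/r\le\mathrm{poly}(d,1/\epsilon)$.*
2. *With noiseless labels and unlimited time, there is an $(\epsilon,\frac18)$-reliable learner that uses $\mathrm{poly}(d,1/\epsilon)$ examples.*
3. *Under $\eta$-bounded noise, there is an $(\epsilon,\delta)$-reliable learner whose training and prediction take time $\mathrm{poly}(d,\frac1\epsilon,\frac1{1-2\eta},\ln\frac1\delta)$.*

The equivalence of the first two statements is essentially known [EW12]. The new part is that they imply the third. We do not claim that they are necessary for efficient learning without the reliability requirement.

## Appendix A: Proof of Theorem 2

The published results that we use are stated as Facts 1–4 in Appendix E. We first assume exact sampling from the $\pi_j$, and remove this assumption at the end.

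**Items 2 and 3.** Condition on anchors that have the property in Lemma 3. Let $T$ be the total number of rounds, and let $q_t$ be the minority fraction of the example queried in round $t$.

The batch of round $t$ is independent of the committee of that round, which is $r$-spread. So $q_t$ has conditional mean at least $\rho$. Since $e^{-q}\le1-q/2$ on $[0,1]$, the conditional mean of $e^{-q_t}$ is at most $e^{-\rho/2}$. The event $T\ge t$ is determined before round $t$, so
$$\mathbf 1\{T\ge t\}\exp\Big(\sum_{i\le t}(\rho/2-q_i)\Big)$$
is a nonnegative supermartingale starting at $1$.

If $T\ge m(\rho)$, then by Lemma 4 its value at $t=m(\rho)$ is at least $e^{\rho\, m(\rho)/2-Q}\ge8/\delta$. Hence $T<m(\rho)$ with probability at least $1-\delta/8$. Lemma 1 gives $m(\rho)\le\bar m$, so on this event all epochs finish. Each round uses one label and $M$ examples, which proves items 2 and 3.

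**Item 1.** On the event of Lemma 5, only untruthful members trigger step 6, so all certified labels are correct. All anchors have margin at least $\gamma$, so $V$ contains the ball of radius $\gamma/2$ around $u$. The ellipsoid method therefore finds a point of $V$ in $\mathrm{poly}(d,\ln\frac2\gamma)$ iterations.

At most $n2^{-k_0}\le\epsilon n/2$ anchors remain unresolved. Thus every $v\in V$ disagrees with $u$ on at most $\epsilon n/2$ anchors. By Fact 4, except with probability $\delta/8$, every such $v$ has $\mathrm{dist}(v,u)\le\epsilon$.

**Item 4.** Each $G_j$ is a sum of at most $\bar m$ explicit concave terms. Since $\sigma_j\ge\gamma/\zeta$, it is $(2\bar m\zeta/\gamma)$-Lipschitz. The algorithm needs at most $2nn'\bar m$ samples. By Fact 2, each can be drawn in polynomial time to within total variation distance $\delta/(16nn'\bar m)$. The resulting run can be coupled with the exact run so that the two coincide with probability at least $1-\delta/8$. All other steps take polynomial time.

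The failure probabilities are $\delta/2$ for Lemma 5, and $\delta/8$ each for Lemma 3, the bound on $T$, Fact 4 and the coupling. They sum to $\delta$. ∎

## Appendix B: Performance Guarantees of Eliminate

### B.1 Proof of Lemma 3

By Fact 3, $\mathcal H$ is covered by at most $e(d+1)(2e/r)^d$ balls $B(w_0,r)$ with $w_0\in\mathcal H$. By (A1), each set $\mathrm{DIS}(B(w_0,2r))$ has probability at most $\epsilon/16$. By the Chernoff bound, it contains more than $\epsilon n/8$ anchors with probability at most $e^{-\epsilon n/48}$.

Every ball $B(w,r)$ lies in one of the balls $B(w_0,2r)$. A union bound and the choice of $n$ show that, with probability at least $1-\delta/8$,
$$\text{for all }w\in\mathcal H,\quad \mathrm{DIS}(B(w,r))\text{ contains at most }\epsilon n/8\text{ anchors.}\tag{1}$$

Consider any round. Each $w_j$ has a density, so it lies in $\mathcal H$ almost surely. It also lies in $K_j$, by convexity. Moreover, $|U|>n2^{-k_0}>\epsilon n/4$.

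Fix $w\in\mathcal H$. If both members of an anchor $a$ lie in $B(w,r)$, then $a\in\mathrm{DIS}(B(w,r))$. By (1), this happens for at most half of the anchors in $U$. Hence at least $|U|/2$ of the $2|U|$ members lie outside $B(w,r)$. ∎

### B.2 Proof of Lemma 4

Let $\Psi=\sum_je^{S_j/L}$, where the sum is over the current members. In any round, step 4 ensures that
$$\sum_je^{S_j/L}\lambda_jp_j=\lambda\min\{F_{+1},F_{-1}\}-\lambda\min\{F_{+1},F_{-1}\}=0.\tag{2}$$

Step 5 adds $z_j=\lambda_j(yp_j-\beta/8)/L$ to $S_j/L$. Since $|p_j|\le1$, $L\ge1$ and $\lambda\le\beta/32$, we have $|z_j|\le1$ and
$$z_j^2\le\frac{2\lambda_j^2}{L^2}\le\frac{\beta\lambda_j}{16L}.$$
Using $e^z\le1+z+z^2$ for $|z|\le1$ together with (2), the potential after step 5 is at most
$$\Psi-\frac\beta{16L}\sum_je^{S_j/L}\lambda_j .$$

Every score at the start of the round is at least $-2L$. On a side $b$ with $F_b\le F_{-b}$, all members have $\lambda_j=\lambda$, and there are at least $q_W(x)|W|$ of them. Step 6 can only lower $\Psi$. The round therefore lowers $\Psi$ by at least
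$$\frac{\beta\lambda}{16e^2L}\,q_W(x)\,|W|.\tag{3}$$

Epoch $k$ starts with $\Psi=2|U|\le4n2^{-k}\le2n$. Since $\Psi$ never increases within an epoch, every score is at most $L\ln2n$.

In each round of epoch $k$ we have $|W|>2n2^{-k}$. By (3), the minority fractions in this epoch sum to at most $32e^2L/(\beta\lambda)\le240L/(\beta\lambda)$. Summing over the $k_0$ epochs gives $Q$. ∎

## Appendix C: Score Analysis

This appendix proves Lemma 5. The score of a truthful member bounds the logarithm of its normalizing constant from above, and a small ball around $u$ keeps that constant large.

The difficulty is that $|u\cdot x|/\sigma_j$ can be large, so one flipped label can greatly lower the weight of $u$. Log-concavity and the upper bound on scores in Lemma 4 will show that this ratio is at most $\zeta$. Because the drift is positive, the total loss from fluctuations is then only about $\lambda\zeta/\beta$, however many rounds there are.

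### C.1 Four Events

Regard the examples as an initial segment of a stream of $N$ independent draws. Call $x$ *exceptional* if $\eta(x)>\eta$. Each of the following events fails with probability at most $\delta/8$.

**$E_1$: all $N$ examples satisfy $|u\cdot x|\ge\gamma$.** This follows from (A2) and a union bound.

**$E_2$: at most $2\beta^{-2}+\ln(8/\delta)$ examples are exceptional.** By (A3), their number $I$ is binomial with mean at most $\beta^{-2}$. Thus $\mathbb Ee^I\le e^{2/\beta^2}$, and Markov's inequality applies.

**$E_3$: all estimates are accurate.** For every round and every member $j$, writing $\bar\sigma_j=\mathbb E_{v\sim\pi_j}|v\cdot x|$,
$$|w_j\cdot x-\mathbb E_{\pi_j}[v\cdot x]|\le\frac\beta{64}\bar\sigma_j,\qquad|\hat\sigma_j-\bar\sigma_j|\le\frac\beta{64}\bar\sigma_j.\tag{4}$$
To see this, fix an example $x$ of the batch. Given the earlier rounds, it is independent of the samples $v_{j,i}$. By Fact 1, the variables $v\cdot x/\bar\sigma_j$ and $|v\cdot x|/\bar\sigma_j$ are subexponential with an absolute constant. Bernstein's inequality shows that (4) fails with probability at most $4e^{-\Omega(\beta^2n')}$. Now take a union bound over $\bar m$ rounds, $2n$ members and all $M$ examples of each batch.

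**$E_4$: the noise is typical for every truthful member.** Fix an epoch and a truthful member. Index its rounds by $t$, and write $x_t,y_t,\lambda_t,\sigma_t$ for the values in round $t$. Put
$$\xi_t=y_th_u(x_t),\qquad z_t=\min\Big\{\zeta,\frac{|u\cdot x_t|}{\sigma_t}\Big\},\qquad H_t=\sum_{i\le t}\lambda_iz_i\Big(\xi_i-\frac\beta2\Big).$$

Let $\kappa=\beta/(\lambda\zeta)$ and $c_t=\kappa\lambda_tz_t\in[0,\beta]$. Condition on everything that precedes the query for $y_t$. Then $c_t$ is fixed, and $\xi_t\in\{\pm1\}$ has mean $1-2\eta(x_t)\ge0$. By Hoeffding's lemma,
$$\mathbb E\,e^{-c_t(\xi_t-\beta/2)}\le\exp\Big(-c_t(1-2\eta(x_t))+\frac{c_t\beta}2+\frac{c_t^2}2\Big).$$
The right side is at most $1$ if $x_t$ is not exceptional, and at most $e^{\beta^2}$ if it is.

Let $I_t$ count the exceptional examples among $x_1,\dots,x_t$. Then $\exp(-\kappa H_t-\beta^2I_t)$ is a nonnegative supermartingale starting at $1$. Let $E_4$ be the event that
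$$-\kappa H_t\le\beta^2I_t+\ln(8nk_0/\delta)$$
for all epochs, all truthful members and all $t$. Ville's maximal inequality and a union bound over at most $nk_0$ pairs of an epoch and an anchor show that $E_4$ fails with probability at most $\delta/8$.

On $E_2\cap E_4$ we have $-\kappa H_t\le2+2\ln(8nk_0/\delta)$. On the other hand,
$$\kappa L=\frac{\ln^2(n/\delta)}{2cC_0(3+\ln2n)}.$$
Since $k_0\le n$, this is the larger of the two quantities when $c$ is small enough. Hence
$$H_t\ge-L\quad\text{for all }t.\tag{5}$$

### C.2 Proof of Lemma 5

Assume $E_1,\dots,E_4$, which hold together with probability at least $1-\delta/2$. Fix an epoch and a truthful member with half-ball $K$. Write $G_t,S_t,\pi_t$ for its state after round $t$, and define
$$Z_t=\frac1{\mathrm{vol}(K)}\int_Ke^{G_t(v)}\,dv,\qquad B^*=\{v:\|v-u\|\le\beta\gamma/8\}.$$
The member is truthful and its anchor has margin at least $\gamma$, so $B^*\subseteq K$. Also
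$$\mathrm{vol}(B^*)/\mathrm{vol}(K)\ge(\beta\gamma/16)^d=e^{-L}.$$

We show by induction on $t$ that
$$G_t(v)\ge H_t\ \text{ for all }v\in B^*,\qquad\text{and}\qquad\ln Z_t\le S_t.\tag{6}$$
Both statements hold with equality at $t=0$. Assume them at $t-1$, and write $x,y,p,\sigma,\hat\sigma,\bar\sigma$ for the values in round $t$.

**Step 1: the normalized margin of $u$ is at most $\zeta$.** By (5), the induction hypothesis and Lemma 4,
$$\pi_{t-1}(B^*)\ge e^{-L+H_{t-1}-S_{t-1}}\ge e^{-L(2+\ln2n)}.$$
By $E_1$, every $v\in B^*$ satisfies
$$|(v-u)\cdot x|\le\frac\beta8|u\cdot x|,\tag{7}$$
and hence $|v\cdot x|\ge\frac78|u\cdot x|$. Fact 1 and the bound $\hat\sigma\ge\frac{63}{64}\bar\sigma$ from (4) give
$$\pi_{t-1}(B^*)\le2\exp\Big(-\frac{7|u\cdot x|}{8C_0\bar\sigma}\Big)\le2\exp\Big(-\frac{|u\cdot x|}{2C_0\hat\sigma}\Big).$$
Comparing the two bounds on $\pi_{t-1}(B^*)$ yields
$$\frac{|u\cdot x|}{\hat\sigma}\le2C_0\big(\ln2+L(2+\ln2n)\big)\le\zeta .$$
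In particular $\hat\sigma\ge\gamma/\zeta$. Thus $\sigma=\hat\sigma$ and $z_t=|u\cdot x|/\sigma$.

**Step 2: the weight near $u$.** Let $g(v)=(y\,v\cdot x-\frac\beta4|v\cdot x|)/\sigma$, so that $G_t=G_{t-1}+\lambda_tg$. By (7), every $v\in B^*$ has
$$g(v)\ge z_t\Big(\xi_t-\frac\beta8-\frac\beta4\cdot\frac98\Big)\ge z_t\Big(\xi_t-\frac\beta2\Big).$$
This proves the first statement of (6).

**Step 3: the normalizing constant.** In this step, expectations are over $v\sim\pi_{t-1}$. By (4),
$$\mathbb Eg\le yp+\Big(\frac\beta{64}-\frac\beta4\Big)\frac{\bar\sigma}\sigma\le yp-\frac{15\beta}{65}\le yp-\frac\beta5 .$$
Also $|g(v)|\le2|v\cdot x|/\bar\sigma$. Since $\lambda\le1/(4C_0)$, Fact 1 gives $\mathbb E[g^2e^{\lambda|g|}]\le C_1$ for an absolute constant $C_1$. For small $c$ we have $C_1\lambda\le\beta/20$. Using $e^z\le1+z+z^2e^{|z|}$,
$$\frac{Z_t}{Z_{t-1}}=\mathbb Ee^{\lambda_tg}\le1+\lambda_t\mathbb Eg+C_1\lambda_t^2\le\exp\Big(\lambda_t\Big(yp-\frac\beta8\Big)\Big)=e^{S_t-S_{t-1}}.$$
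This proves the second statement and completes the induction.

Finally, (6) and (5) give $S_t\ge\ln Z_t\ge-L+H_t\ge-2L$ for all $t$. ∎

## Appendix D: Proofs for Passive Learning

**Proof of Corollary 3.** With $M=1$ and $r\le\epsilon$,
$$N=n+\bar m=O\Big(\frac d{\beta^2r}\ln\frac2r\cdot\ln\frac2{\beta\gamma}\cdot\ln^2\frac n\delta\Big).$$
Item 1 now follows from Theorem 2.

For item 2, we are free to choose the input $\eta=(1-\beta)/2$. We have $\mathbb P[\eta(X)>\eta]\le A\beta^{\alpha/(1-\alpha)}$, while the bound on $\beta^2N$ depends on $\beta$ only through one logarithm. Hence (A3) holds for some $\beta$ with $1/\beta=\big(\frac{Ad}r\ln\frac2{\gamma\delta}\big)^{O(1/\alpha)}$. Apply Theorem 2 with this choice. ∎

**Proof of Theorem 3.** Statement 3 implies statement 2 by taking $\eta=0$.

*Statement 2 implies statement 1.* Suppose that the learner uses $m$ examples. Fix $w\in\mathcal H$ and a point $x$ of the support that lies in $\mathrm{DIS}(B(w,\frac1{4m}))$. Choose $v\in B(w,\frac1{4m})$ with $h_v(x)\ne h_w(x)$.

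Run the learner on the targets $w$ and $v$, with the same unlabeled examples and the same random bits. With probability at least $1-\frac14-\frac18-\frac18=\frac12$, the two runs see the same labels and both succeed. Their common output must then abstain on $x$.

So for each such $x$, with probability at least $\frac12$, the run on $w$ succeeds and abstains on $x$. A successful run abstains on a set of probability at most $\epsilon$. Integrating over $x$ and taking the supremum over $w$ gives $\Delta(\frac1{4m})\le2\epsilon$. Replacing $\epsilon$ by $\epsilon/32$ gives statement 1.

*Statement 1 implies statement 3.* Let $r_1$ be an $\epsilon$-resolution, and let $r_2$ be an $r_1$-resolution. Both can be taken inverse polynomial in $d$ and $1/\epsilon$. Run Active-Committee with $M=1$, target error $r_1$ and resolution $r_2$. By polynomial precision, (A2) holds for some $\gamma$ with $\ln\frac1\gamma$ polynomial. Assume the conclusions of Theorem 2.

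To predict on $x$, run the ellipsoid method on $V\cap\{v:s\,v\cdot x>0\}$ for each $s=\pm1$. Run it long enough to find a point whenever this set contains a ball of radius $\gamma/8$. Predict $s$ if only the search for $s$ succeeds, and abstain otherwise.

For $s=h_u(x)$, the set contains the ball of radius $\gamma/8$ around $u+s\gamma x/4$. That search always succeeds, so no prediction is wrong.

If both searches succeed, then both sets are open and nonempty, so both meet $\mathcal H$. Then $x\in\mathrm{DIS}(V\cap\mathcal H)\subseteq\mathrm{DIS}(B(u,r_1))$. This set has probability at most $\Delta(r_1)\le\epsilon$. ∎

## Appendix E: Basic Lemmas for the Upper Bounds

### E.1 Basic Facts

**Fact 1 (Borell's lemma [Bor74]; see also [LV07]).** There is an absolute constant $C_0\ge1$ such that every log-concave density $\pi$ on $\mathbb R^d$, every $x\ne0$ and every $t\ge0$ satisfy
$$\mathbb P_{v\sim\pi}\big[|v\cdot x|\ge t\,\mathbb E_\pi|v\cdot x|\big]\le2e^{-t/C_0}.$$

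**Fact 2 (Log-concave sampling with rounding [LV06, LV07]).** Let $K\subset\mathbb R^d$ be a half-ball of radius $2$. Let $G$ be a concave $\Gamma$-Lipschitz function given by an evaluation oracle. The density proportional to $e^G$ on $K$ can be sampled to within total variation distance $p$ using $\mathrm{poly}(d,\ln(2+\Gamma),\ln\frac1p)$ oracle calls and operations.

**Fact 3 ([Hau95]).** In a class of VC dimension $d$, under any distribution, a set of classifiers with pairwise distances greater than $r$ has at most $e(d+1)(2e/r)^d$ elements. The balls of radius $r$ around a maximal such set cover the class.

**Fact 4 (Relative VC bound [BEHW89]).** Fix a target and a class of VC dimension $d$. Draw $n\ge\frac{C'}\epsilon(d\ln\frac1\epsilon+\ln\frac1\delta)$ examples, where $C'$ is an absolute constant. With probability at least $1-\delta$, every classifier in the class that disagrees with the target on at most $\epsilon n/2$ of the examples is within distance $\epsilon$ of the target.

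Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$.

### E.2 Properties of Spread Committees

**Lemma 6.** *If $W$ is $r$-spread and $h$ is any classifier, then at least a quarter of the members of $W$ are at distance greater than $r/2$ from $h$.*

*Proof.* Otherwise, more than $\frac34$ of the members are within $r/2$ of $h$. They all lie in the ball of radius $r$ around any one of them. ∎

**Proof of Lemma 1.** Let $W$ be $r$-spread, and let $h^*$ be its majority vote. Then $q_W(x)$ is the fraction of members that disagree with $h^*$ at $x$. Lemma 6 gives $\mathbb Eq_W\ge r/8$, which is the first claim.

For the second claim, let $J=\lceil\log_2(2/r)\rceil$ and fix $\varphi>\varphi(r)$. By Lemma 6 and the pigeonhole principle, there are $R\ge r/2$ and $W'\subseteq W$ with $|W'|\ge|W|/(4J)$ such that $\mathrm{dist}(v,h^*)\in(R,2R]$ for all $v\in W'$.

Fix $w\in W'$, so that $W'\subseteq B(w,4R)$. Let $f$ be the function given by Definition 3 for this ball, and put $f'=\max\{f,\mathbf 1\{h_w\ne h^*\}\}$. Then
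$$\mathbb Ef'\le4\varphi R+2R\le6\varphi R .$$
For $v\in W'$,
$$\mathbb E[(1-f')\mathbf 1\{h_v\ne h^*\}]\le\mathbb E[(1-f)\mathbf 1\{h_v\ne h_w\}]\le R/2,$$
and so $\mathbb E[f'\mathbf 1\{h_v\ne h^*\}]\ge R/2$. It follows that $\mathbb E[f'q_W]\ge R/(8J)$ and $\mathbb Ef'\ge r/4$.

Mark each $X_i$ independently with probability $f'(X_i)$. Since $M\ge4/r$, some example is marked with probability at least $\frac12$. Given this event, the first marked example has expected minority fraction
$$\frac{\mathbb E[f'q_W]}{\mathbb Ef'}\ge\frac1{48J\varphi}.$$
Thus $\mathbb E\max_iq_W(X_i)\ge1/(96J\varphi)$. Let $\varphi$ decrease to $\varphi(r)$. ∎

### E.3 Proof of Lemma 2

1. Fix a target $w$. If $X_i\in\mathrm{DIS}(B(w,1/m))$, then some $v\in B(w,1/m)$ disagrees with $w$ on $X_i$. This $v$ agrees with $w$ on all the other examples with probability at least $(1-1/m)^{m-1}\ge1/e$. In that case the algorithm must query $X_i$. Summing over $i$ gives $T\ge\frac me\,\mathbb P[X\in\mathrm{DIS}(B(w,1/m))]$.

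2. The ball $B(w,r)$ under the mixture lies in the ball of radius $r/\mu_i$ around $w$ under $D_i$. Its disagreement region therefore has $D_i$-probability at most $\Delta_{D_i}(r/\mu_i)$.

3. For a unit vector $w\in\mathcal H$, every unit vector $v\in B(w,2r)$ satisfies $\|v-w\|<\omega$. So $\mathrm{DIS}(B(w,2r))$ lies in the band $\{|w\cdot x|\le\omega\}$.

4. Up to a linear map and a positive rescaling of each example, the homogenized example is $(\Xi,\chi)$. Here $\Xi$ is a standard Gaussian in $\mathbb R^{d-1}$, and $\chi$ is an independent chi variable with $\nu$ degrees of freedom. Multiplying the example by a random sign changes neither distances nor the probabilities of bands. The resulting law has density $c_\nu|x_d|^{\nu-1}$ relative to the standard Gaussian on $\mathbb R^d$.

   Two halfspaces at angle at least $\omega$ disagree on a set of Gaussian measure at least $\omega/\pi$. At most $\omega/(2\pi)$ of this measure has $|x_d|<\omega/(2\pi)$. Their distance is thus at least $c_\nu(\omega/2\pi)^\nu$.

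   A band $\{|w\cdot x|\le\omega\|x\|\}$ has Gaussian measure $O(\sqrt d\,\omega)$. By the Cauchy–Schwarz inequality, its probability is $O_\nu((\sqrt d\,\omega)^{1/2})$. Apply item 3 with $\omega=\Theta_\nu(\epsilon^2/\sqrt d)$. ∎

## Appendix F: Proof of the Lower Bound

**Proof of Theorem 1.** Let $W$ be $r$-spread, with majority vote $h^*$. Fix the pool $X_1,\dots,X_M$ and the random bits of $\mathcal A$. Answer its queries according to $h^*$, allowing at most $\Lambda$ of them. Let $h$ be its output, or an arbitrary classifier if it produces none within this budget.

At most a fraction $\Lambda\max_iq_W(X_i)$ of the members disagree with $h^*$ on some queried example. With any other member as the target, $\mathcal A$ has the same run. By Lemma 6, at least a quarter of all members are farther than $r/2$ from $h$. So $\mathcal A$ fails for at least a fraction $\frac14-\Lambda\max_iq_W(X_i)$ of the targets in $W$.

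Each target has failure probability at most $\frac18$. Taking expectations gives
$$\Lambda\cdot\mathbb E\max_iq_W(X_i)\ge\frac18 .$$
Taking the infimum over $W$ completes the proof. ∎
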